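# Positivity is nearly as strong as a rank constraint in Pauli matrix sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost in positive semi-definite (PSD) matrix sensing when the rank constraint is dropped and only positivity is kept. We study an arbitrary fixed set $\Omega$ of Pauli measurements in dimension $n=2^q$ that is closed under taking substrings. This covers every family of marginals and every list of local Pauli bases. We assume no randomness, restricted isometry or spectral gap for $\Omega$.

We show that one combinatorial number $\rho(\Omega)$ governs both constraints. Above rank of order $\rho(\Omega)$, even the rank constraint leaves a continuum of solutions. Below rank $\rho(\Omega)/\mathrm{polylog}(n)$, the PSD feasible set is a singleton for all but a $1/n$ fraction of ground truths. As a consequence, a degree sequence decides, up to factors polynomial in $q$, whether a family of marginals determines a typical quantum state among all states.

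## 1 Introduction

An under-determined matrix sensing problem needs side information to single out its solution. Usually this is low rank, imposed through a constraint or a tall factorization $UU^*$. Geyer, Kyrillidis and Kalev [1] point out that this information can be redundant, because only one PSD matrix may fit the data. Their argument goes through a restricted isometry property (RIP) of a transformed random sensing map. They observe the same behavior numerically for Pauli measurements, and they leave necessary conditions open.

This suggests a comparison that does not involve RIP. *Suppose we know only that a rank constraint would identify the ground truth. Must positivity identify it too?* For general sensing maps the answer is no, even when the trace is measured. The rank constraint can succeed up to rank $n/8$ while positivity usually fails at rank one (Section 4.2).

For the measurements used in tomography the answer is essentially yes. *For every set of Pauli strings closed under taking substrings, if the rank constraint identifies generic matrices of rank $R$, even locally, then positivity alone identifies typical matrices of rank $R/\mathrm{polylog}(n)$.* Up to these factors, both thresholds are found by counting the measurements outside each subgroup of the Pauli group (Theorem 1).

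For marginals the count is explicit. Let $m_j$ be the number of measured strings that act on qubit $j$, and order the qubits so that $m_1\le\dots\le m_q$. Up to $\mathrm{poly}(q)$ factors, a typical rank-$r$ state is determined if and only if
$$m_k\ \ge\ \min(2^qr,\;4^kr^2)\qquad\text{for all }k.$$

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random element $Z$ of a normed space, $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. The letters $h,h'$ denote standard Gaussian vectors and $\Gamma$ a standard Gaussian matrix, independent of each other and of everything else. For an algebra $\mathcal C$ of real matrices, $\mathcal C_-$ is its antisymmetric part.

### 1.1 Related work

**Uniqueness from positivity.** The vector case is treated in [2]. For matrices, uniqueness follows from RIP and a trace measurement [3]. It therefore holds for $nr\,\mathrm{polylog}(n)$ random Pauli strings [4]. It is also known for random rank-one measurements [5] and for specially designed maps [6, 7]. These results give sufficient conditions for particular ensembles, and do not decide the question for a given set of strings.

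**Determination by marginals.** Linden and Wootters [8] showed that marginals on about two thirds of the qubits determine a generic pure state among all states. They also gave a lower bound by counting parameters. Jones and Linden [9] reduced the size to $\lceil q/2\rceil+1$ for a specific family. Zhang, Shi and Zhang [10] study general families as hypergraphs and show that connectivity is necessary. Our criterion is two-sided and applies to every hypergraph.

Jones and Linden also argue, by comparing numbers of unknowns and equations, that marginals on at most half of the qubits cannot suffice. Such a count does not exclude an isolated real solution. Our results show that smaller marginals can suffice with probability $1-1/n$. We make no claim about probability one.

**Rigidity and proof techniques.** The closest comparison of the two constraints that we know is in rigidity theory: a generically globally rigid graph has *some* generic universally rigid framework [11]. Pairing a fixed sensing map with a random signal is familiar from sparse recovery [12].

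Our proof combines facial reduction [13] with the extraction of expanding subsets, in the spirit of [14]. Each reduction uses an iteratively corrected dual certificate, as in [15, 16]. There are no fresh random measurements to use in the corrections, so we control them with the Maurey–Pisier inequality [17].

## 2 Sparse vectors and Walsh coefficients: the analog of the subgroup count

Let $x^\star\ge0$ be a $k$-sparse vector indexed by $\mathbb F_2^q$, and suppose we observe its Walsh–Fourier coefficients on a set $\Omega\ni0$. A subgroup $S$ of frequencies plays two roles.

First, it is an obstruction. The coefficients in $S$ see only the total mass of each coset of the annihilator $S^\perp$. Moving mass inside these cosets can be detected only by $\Omega\setminus S$.

Second, it shrinks the problem. Once all coefficients in $S$ are known, nonnegativity forces every solution to vanish on the cosets of mass zero. At most $k\,[\mathbb F_2^q:S]$ unknowns remain. So $\Omega\setminus S$ may finish the job even when it is a negligible part of $\Omega$.

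For matrices, the number of remaining unknowns is about $r^2$ times the index of $S$. We show that whenever $|\Omega\setminus S|$ exceeds this number by a polylogarithmic factor, a large known subgroup can be enlarged.

## 3 The Pauli sensing problem for PSD matrices

Let $n=2^q$ with $q\ge2$. A *string* is a tensor product of $q$ letters from the Pauli matrices $I,\mathsf X,\mathsf Y,\mathsf Z$. Fix a set $\Omega$ of strings that contains the identity. For $X^\star\succeq0$ in $\mathbb C^{n\times n}$, the feasible set is
$$\mathcal F(X^\star)=\{X\succeq0:\ \mathrm{Tr}(PX)=\mathrm{Tr}(PX^\star)\text{ for all }P\in\Omega\}.$$
The trace together with the projectors $(I\pm P)/2$ of [1] gives the same set.

We call $\Omega$ *hereditary* if replacing a letter by $I$ never leads out of $\Omega$. This is automatic when strings are measured qubit by qubit.

The matrices $P$ and $iP$, with $P$ a string, taken modulo sign, form a group $\mathsf P\cong\mathbb F_2^{2q+1}$.

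**Definition 1.** The *counting rank* $\rho(\Omega)$ is the largest real $\rho\ge0$ such that
$$|\Omega\setminus S|\ \ge\ \min\big(n\rho,\ [\mathsf P:S]\,\rho^2\big)\quad\text{for every proper subgroup }S\subset\mathsf P.$$
We also put $\beta(\Omega)=\min\{|\Omega\cap S|/n:\ [\mathsf P:S]=2\}$.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $\Omega$.*

*(a) Suppose $r>4\rho(\Omega)$ and $4\le r\le n/4$. Then for almost every PSD $X^\star$ of rank $r$, the set $\mathcal F(X^\star)$ contains a curve of rank-$r$ matrices through $X^\star$.*

*(b) Suppose $1\le r\le q^{-C}\min(\rho(\Omega),\beta(\Omega))$, and draw an $r$-dimensional subspace of $\mathbb C^n$ uniformly. With probability at least $1-1/n$, every PSD $X^\star$ with range in this subspace satisfies $\mathcal F(X^\star)=\{X^\star\}$.*

*(c) If $\Omega$ is hereditary, the conclusion of (b) holds whenever $1\le r\le q^{-C}\rho(\Omega)$.*

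This gives the comparison stated in the introduction. Let $\Omega$ be hereditary and $4\le R\le n/4$. Suppose a positive-measure set of rank-$R$ matrices are isolated among the rank-$R$ solutions. Then $\rho(\Omega)\ge R/4$ by (a), so positivity suffices up to rank $R/(4q^C)$ by (c).

**Real coordinates.** For an integer $R$, identify $\mathbb C^{n\times R}$ with $\mathbb R^2\otimes\mathbb R^n\otimes\mathbb R^R=\mathbb R^N$, where $N=2nR$. Write $g\in\mathbb R^N$ for the factor $G$, and let $\mathsf P$ act by left multiplication. Strings act by symmetric matrices, and $\mathrm{Tr}(PGG^*)=g^\top Pg$.

Suppose $R$ is a power of two. A *real Pauli* is a tensor product of the matrices $I,\mathsf X,\mathsf Z,\mathsf{XZ}$. The real Paulis are orthogonal matrices and form an orthogonal basis of $\mathbb R^{N\times N}$. Modulo sign they form a group that contains $\mathsf P$.

Define signs by $PQ=\chi(P,Q)QP$ and $P^\top=s_PP$. For a subgroup $S$, let $S^\perp$ consist of the real Paulis that commute with $S$. Then $|S||S^\perp|=N^2$, and $S^\perp$ spans the commutant $\mathcal C_S$ of $S$.

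We have $s_{PP'}=s_Ps_{P'}\chi(P,P')$. Squaring the average below and substituting $PP'$ for one variable gives the Gauss sum bound
$$\big|\mathbb E_{P\in S}\,s_P\chi(P,Q)\big|^2\le|S\cap S^\perp|/|S|.\tag{1}$$

For arbitrary $R$ and $S\subseteq\mathsf P$, the algebra $\mathcal C_S$ is the commutant for $R=1$ tensored with $\mathbb R^{R\times R}$. Its dimension is $N^2/|S|=2[\mathsf P:S]R^2$.

**Lemma 1.** *If $S\subseteq\mathsf P$ and $|S|\ge N$, then $c\mapsto cg$ is injective on $\mathcal C_S$ for almost every $g$.*

*Proof.* Consider $Q\otimes A\in\mathcal C_S$, with $Q$ a real Pauli on $\mathbb R^{2n}$. Its traces on $\mathbb R^N$ and on the regular module vanish unless $Q=\pm I$, in which case both are proportional to $\mathrm{Tr}A$. So the two characters are proportional, with ratio $N/\dim\mathcal C_S\ge1$. The algebra is semisimple, so $\mathbb R^N$ contains the regular module. Injectivity thus holds for one $g$, and hence for almost every $g$. ∎

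**When the rank constraint fails.** We prove Theorem 1(a). Take $R=r$. Since $r/4>\rho(\Omega)$, some subgroup $S$ of index $\iota\ge2$ satisfies
$$|\Omega\setminus S|<\tfrac14\min(nr,\iota r^2).$$
The rank-$r$ PSD matrices form a manifold of dimension $2nr-r^2$. At $GG^*$, the differential of the sensing map on this manifold has rank $\dim\mathrm{span}\{Pg:P\in\Omega\}$. Let $e$ be the dimension of the span of $Pg$ over the symmetric $P\in S$.

Suppose $|S|\ge N$. This span is orthogonal to $(\mathcal C_S)_-g$, which has dimension at least $\iota r(r-1)$ by Lemma 1. Hence
$$2nr-r^2-e\ \ge\ \iota r(r-1)-r^2\ \ge\ \iota r^2/4.$$

Suppose $|S|<N$. The sign $s_P$ is given by a quadratic form over $\mathbb F_2$. So either a quarter or more of $S$ is antisymmetric, or all of $S$ is symmetric. In the second case the matrices in $S$ commute, and $|S|\le2n$. In both cases $e\le\frac32nr$, so $2nr-r^2-e\ge nr/4$.

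Thus the differential has rank at most $e+|\Omega\setminus S|<2nr-r^2$ almost everywhere. Its rank is locally constant on an open set of full measure, and there the constant rank theorem supplies the curve. ∎

**Gaussian inequalities.** From now on $R\le n$ is a power of two and $\ell=\log_2N$, so $q\le\ell\le2q+1$. Since $\beta(\Omega)\le n$, part (b) is vacuous for bounded $q$ once $C$ is large. We therefore assume that $\ell$ is large. Put
$$\gamma=\ell^{-3},\qquad p_0=\ell^7,\qquad\tau=\ell^{-C_0},\qquad\eta=\sqrt\tau,$$
where $C_0$ is a large absolute constant. We write $a\lesssim b$ if $a\le\ell^cb$ for an absolute $c$ that does not depend on $C_0$ or on the constant $C_1$ chosen later.

We use four standard facts. In (G3) and (G4), all dimensions are at most $N^{O(1)}$ and $p\ge\ell$.

- **(G1)** Maurey–Pisier [17]. Let $f$ be a smooth map into a normed space, with derivative of polynomial growth. Then $\|f(h')-\mathbb Ef\|_p\le\frac\pi2\|Df(h')h\|_p$ for $p\ge1$.
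- **(G2)** Gaussian contraction. For a linear map $\mathcal L$ into a normed space and a matrix $A$, we have $\|\mathcal L(Ah)\|_p\le\|A\|\,\|\mathcal L(h')\|_p$.
- **(G3)** Noncommutative Khintchine (see [19]). We have $\|\sum h_jA_j\|_p\le O(\sqrt p)\max(\|\sum A_jA_j^\top\|,\|\sum A_j^\top A_j\|)^{1/2}$.
- **(G4)** Its iterate [18, 19]. Let $\mathcal B(E)_{ab}=\sum_{jl}\mathcal B_{abjl}E_{jl}$. Then $\|\mathcal B(hh'^\top)\|_p$ is at most $O(p)$ times the largest spectral norm among the four flattenings $a|bjl$, $b|ajl$, $aj|bl$, $al|bj$ of the coefficient array.

By (G3), the first two flattenings alone bound $\|\mathcal B(\Gamma)\|_p$, with a factor $O(\sqrt p)$.

**Uniqueness up to symmetry for an expanding family.** Each step of the facial reduction uses the proposition below. The intermediate problems have large symmetry algebras and non-Gaussian ground truths, so we allow both.

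**Definition 2.** A random vector $x\in\mathbb R^d$, with $d\le N$ and all moments finite, is *regular* if it has the law of $-x$, satisfies $\mathbb Exx^\top=I$, and obeys
$$\|f(x)-\mathbb Ef\|_p\le\ell^5\,\|Df(x)h\|_p\tag{2}$$
for $2\le p\le p_0$ and every polynomial map $f$ into a normed space of dimension at most $N^2$.

**Definition 3.** Let $\mathcal C\subseteq\mathbb R^{d\times d}$ be a unital algebra closed under transposition. Let $B,W_1,W_2,\dots$ be finitely many symmetric matrices that commute with $\mathcal C$, and put $\mathcal T(E)=\sum_iW_iEW_i$. The family is *expanding over $\mathcal C$* if:

- **(E1)** $\|B-I\|\le\tau$ and $\|\sum_iW_i^2-I\|\le\tau$.
- **(E2)** The Gram matrix $(\langle W_i,W_j\rangle)$ has norm at most $\tau^2$.
- **(E3)** $\langle E,\mathcal TE\rangle\ge-(1-\gamma)\|E\|_F^2$ for all $E$, and $\langle E,\mathcal TE\rangle\le(1-\gamma)\|E\|_F^2$ for all $E\perp\mathcal C$.

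**Proposition 1.** *Fix a family that is expanding over $\mathcal C$. Let $x$ be regular, and suppose $c\mapsto cx$ is almost surely injective on $\mathcal C$. With probability at least $1-N^{-2}$, the following holds. If $Z\succeq0$ and $Z-xx^\top$ is orthogonal to $B$ and to all $W_i$, then $Z-xx^\top$ is orthogonal to every matrix that commutes with $\mathcal C$.*

*Proof.* We construct a PSD matrix in $\mathrm{span}(B,W_i)$ whose kernel is $\mathcal Cx$. Put
$$\Phi(E)=\sum_i\langle W_i,E\rangle W_i,\qquad H=\mathcal T(xx^\top),$$
so that $\Phi(xw^\top)x=Hw$. Write $\|\cdot\|_{(j)}=\|\cdot\|_{p_0/j}$, so that Hölder's inequality adds subscripts.

*Step 1: separating the large eigenvalues of $\mathcal T$.* Choose an orthonormal eigenbasis $E_k$ of $\mathcal T$ with $E_k^\top=s_kE_k$, $s_k=\pm1$. Its eigenvalues satisfy $|\lambda_k|\le1+\tau$. Since $\sum_kE_kAE_k^\top=\mathrm{Tr}(A)I$ for every $A$,
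$$\sum_k\lambda_k^2E_kE_k^\top=\sum_k\mathcal T(E_k)\mathcal T(E_k)^\top=\sum_{i,j}\langle W_i,W_j\rangle W_iW_j\preceq2\tau^2I.\tag{3}$$
For the indices with $|\lambda_k|>\tau$, put $F_k=|\lambda_k|^{1/2}E_k$. By (3),
$$\sum_kF_kF_k^\top=\sum_kF_k^\top F_k\preceq2\tau I.\tag{4}$$

Let $M(y)$ be the matrix with columns $F_ky$, and let $M=M(x)$. By (G3) and (2), $\|M(h)\|_{(1)}\lesssim1$ and $\|M\|_{(1)}\lesssim1$. Let $\Sigma$ and $\Sigma'$ be diagonal, with entries $\mathrm{sign}\,\lambda_k$ and $s_k\,\mathrm{sign}\,\lambda_k$. Define linear maps $\mathcal R_\nu$ by
$$\begin{aligned}\Phi(yz^\top)&=M(y)\Sigma M(z)^\top+M(z)\Sigma M(y)^\top+\mathcal R_1(yz^\top),\\ \mathcal T(yz^\top)&=M(z)\Sigma'M(y)^\top+\mathcal R_2(yz^\top),\\ M(y)^\top M(z)&=\mathcal R_3(yz^\top).\end{aligned}\tag{5}$$

We claim that the four flattenings of $\mathcal R_1$ and $\mathcal R_2$ have norm $O(\tau)$. Put
$$\omega(ab;jl)=\sum_i(W_i)_{ab}(W_i)_{jl},\qquad\varepsilon(ab;jl)=\sum_{|\lambda_k|>\tau}\lambda_k(E_k)_{ab}(E_k)_{jl}.$$
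The coefficients of $\mathcal R_1$ are $\omega(ab;jl)-\varepsilon(aj;bl)-\varepsilon(al;bj)$. Those of $\mathcal R_2$ are $\omega(aj;lb)-\varepsilon(al;jb)$. Since $\omega$ is symmetric within each pair of indices, the following observations cover all cases.

- A flattening of $\omega$ or $\varepsilon$ that isolates one index has norm at most $2\tau$, by (3).
- The flattening of $\omega$ that keeps its two pairs together has norm at most $\tau^2$, by (E2).
- A flattening of $\varepsilon$ that splits both pairs has the form $\sum\pm F_k\otimes F_k$. Its norm is at most $2\tau$, by (4) and Cauchy–Schwarz.
- The flattening $aj|bl$ of $\omega(ab;jl)-\varepsilon(aj;bl)$ is $\mathcal T$ with its large eigenvalues removed. Its norm is at most $\tau$.

The flattenings of $\mathcal R_3$ have norm $O(\eta)$. Those that isolate one index have Gram matrix $\big(\mathrm{Tr}\,F_k^\top(\sum_jF_jF_j^\top)F_{k'}\big)\preceq4\tau I$. The other two are the block matrices $[F_k^\top F_{k'}]$ and $[F_{k'}^\top F_k]$. Both have norm at most $2\tau$ by (4); for the second, apply Cauchy–Schwarz to $\sum_{k,k'}\langle F_{k'}u_k,F_kv_{k'}\rangle$.

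Applying (2) twice gives $\|\mathcal R_\nu(xx^\top-I)\|_{(1)}\lesssim\|\mathcal R_\nu(hh'^\top)\|_{(1)}$. With (G4), (4) and (E1), we obtain
$$\begin{gathered}\Phi(xx^\top-I)=2M\Sigma M^\top+\Delta_1,\qquad H=I+M\Sigma'M^\top+\Delta_2,\\ M^\top M=\mathrm{diag}|\lambda_k|+\Delta_3,\qquad\|\Delta_\nu\|_{(1)}\lesssim\eta.\end{gathered}\tag{6}$$

*Step 2: an approximate certificate.* Let $\mathcal E$ be the event that all $\|\Delta_\nu\|\le\gamma/20$ and $c\mapsto cx$ is injective. By Markov's inequality, it fails with probability at most $3\cdot2^{-p_0}$. On $\mathcal E$, the squared singular values of any set of columns of $M$ are within $\gamma/20$ of the corresponding $|\lambda_k|$.

By (E3), at most $\dim\mathcal C$ indices have $\lambda_k>1-\gamma$. Keeping only the columns with $\lambda_k>0$ in (6), we see that
$$Y_0=2B-\Phi(xx^\top-I)$$
has at most $\dim\mathcal C$ eigenvalues below $\gamma$.

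Similarly, at most $\dim\mathcal C_-$ indices have $s_k\lambda_k<-(1-\gamma)$. So $H$ has at most $\dim\mathcal C_-$ eigenvalues below $\gamma/2$. For $c\in\mathcal C_-$ each $W_ic$ is antisymmetric, so $Hcx=0$. Therefore, on $\mathcal E$,
$$\ker H=\mathcal C_-x,\quad\text{and the other eigenvalues of }H\text{ lie in }[\gamma/2,3].\tag{7}$$

*Step 3: comparison with a Gaussian.* We must correct $Y_0$ so that it annihilates $x$, while changing it little in spectral norm. For this we measure how far a residual is dominated by a small Gaussian vector.

For a linear map $\mathcal B$ from $\mathbb R^{d\times d}$ to a normed space, put
$$\mathcal N(\mathcal B)=\|\mathcal B(hh'^\top)\|_{(1)}+\eta^{-1}\|\mathcal B(\Gamma)\|_{(1)}.$$
By Step 1, $\mathcal N(\Phi),\mathcal N(\mathcal T)\lesssim1$ and $\mathcal N(\mathcal R_1),\mathcal N(\mathcal R_2)\lesssim\eta$.

For a matrix $J=J(x)$, let $[J]_j$ be the least $a$ such that
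$$\|\mathcal L(Jh)\|_{(j)}\le a\|\mathcal L(h)\|_{(1)}\quad\text{and}\quad\|\mathcal B(x(Jh)^\top)\|_{(j)}\le a\,\mathcal N(\mathcal B)$$
for all linear maps $\mathcal L,\mathcal B$ into normed spaces. This is a seminorm in $J$, and it is nonincreasing in $j$.

Let $A=A(x)$ be a matrix, and let $w=w(x)$ be an odd polynomial map with Jacobian $J$. The following rules hold for subscripts up to $p_0/2$.

- **(R1)** $[A]_{j+1}\lesssim\|A\|_{(j)}$. If $A$ is constant, then $[A]_1\lesssim\|A\|$.
- **(R2)** $\|\mathcal L(w)\|_{(j)}\lesssim[J]_j\|\mathcal L(h)\|_{(1)}$, $\ \|\mathbb Exw^\top\|\lesssim[J]_j$, and $\|\mathcal B(xw^\top-\mathbb Exw^\top)\|_{(j)}\lesssim[J]_j\,\mathcal N(\mathcal B)$.
- **(R3)** $[M(w)A]_{i+j}\lesssim\eta\,[J]_j\|A\|_{(i)}$.

For (R1), apply (G2) conditionally on $x$, and then Hölder. Note that $\|\mathcal B(xh^\top)\|_{(1)}\lesssim\mathcal N(\mathcal B)$ by (2).

The first bound in (R2) is (2), since $\mathbb Ew=0$. The second follows from the first, with scalar $\mathcal L$, by Cauchy–Schwarz. For the third, the derivative of $xw^\top$ in direction $h$ is $hw^\top+x(Jh)^\top$. Bound the first term by the first inequality, conditionally on $h$, and the second by the definition of $[J]_j$.

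For (R3), let $F=\sum_k\zeta_kF_k$ with fresh standard Gaussians $\zeta_k$, so that $M(w)\zeta=Fw$. By (G3) and (4), $\|F\|_{(1)}\lesssim\eta$. By (G2) and Hölder,
$$\|\mathcal B(x(M(w)Ah)^\top)\|_{(i+j)}\le\|A\|_{(i)}\,\|\mathcal B(xw^\top F^\top)\|_{(j)}.$$
Split $xw^\top$ into its centered part and its mean.

For fixed $F$, the map $E\mapsto\mathcal B(EF^\top)$ has $\mathcal N$-value at most $\|F\|\mathcal N(\mathcal B)$, by (G2). So by (R2) the centered part contributes $\lesssim\eta[J]_j\mathcal N(\mathcal B)$.

The map $\zeta\mapsto(\mathbb Exw^\top)F^\top$ has norm $\lesssim[J]_j$ from the Euclidean to the Frobenius norm. So by (G2) the mean contributes $\lesssim[J]_j\|\mathcal B(\Gamma)\|_{(1)}\le\eta[J]_j\mathcal N(\mathcal B)$. The bound for $\mathcal L$ is proved in the same way, with no mean term.

*Step 4: correcting the certificate.* For $t\le t_0=\ell^5$, define polynomials in $x$ by
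$$w_t=Y_tx,\qquad Z_t=xw_t^\top-\mathbb Exw_t^\top,\qquad Y_{t+1}=Y_t-\tfrac12\Phi(Z_t).$$
Each $w_t$ is odd. Writing $J_t$ for its Jacobian, we have
$$w_{t+1}=(I-\tfrac12H)w_t+\tfrac12\Phi(\mathbb Exw_t^\top)x,\tag{8}$$
$$J_{t+1}=(I-\tfrac12H)J_t-\tfrac12(\Phi+\mathcal T)(Z_t)-\tfrac12\mathcal T(\mathbb Exw_t^\top).\tag{9}$$
Define constant matrices by $A_0=0$ and $A_{t+1}=\frac12A_t-\frac12\mathcal T(\mathbb Exw_t^\top)$. Put
$$a_t=[J_t-A_t]_{2t+2},\qquad b_t=\|A_t\|,\qquad c_t=\|J_t\|_{(2t+2)}.$$
Then $[J_t]_{2t+2}\lesssim a_t+b_t$. By (6),
$$J_0=2B-\Phi(xx^\top-I)-2H=2(B-I)-2M(\Sigma+\Sigma')M^\top-\Delta_1-2\Delta_2.$$
So $c_0\lesssim1$. Also $a_0\lesssim\eta$, by (R1) and by (R3) with $w=x$.

We claim that, for some $1\le\Lambda\lesssim1$ independent of $t$,
$$\begin{aligned}a_{t+1}&\le a_t+\Lambda\eta(a_t+b_t+c_t),\\ b_{t+1}&\le(1+\tau)b_t+\Lambda a_t,\\ c_{t+1}&\le(1+\Lambda\eta)c_t+\Lambda(a_t+b_t).\end{aligned}\tag{10}$$
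For the first line, (9) gives
$$J_{t+1}-A_{t+1}=\tfrac12(J_t-A_t)-\tfrac12(M\Sigma'M^\top+\Delta_2)J_t-\tfrac12(\Phi+\mathcal T)(Z_t).$$
The middle term contributes $\lesssim\eta c_t$, by (R1) and by (R3) with $w=x$. Expand the last term using (5). Each resulting piece contributes $\lesssim\eta(a_t+b_t)$:

- For $(\mathcal R_1+\mathcal R_2)(Z_t)$, use (R2) and (R1).
- For $M\Sigma M(w_t)^\top$, use (R3) with $w=x$, and bound $M(w_t)$ by (R2).
- For $M(w_t)(\Sigma+\Sigma')M^\top$, use (R3) with $w=w_t$.
- The means of the last two pieces consist of sums $\sum\pm F_kAF_k^\top$, where $A$ is $\mathbb Exw_t^\top$ or its transpose. Use (4), (R2) and (R1).

For the second line, apply (R2) to $w_t-A_tx$ to get $\|\mathbb Exw_t^\top-A_t^\top\|\lesssim a_t$. Then use $\|\mathcal T(E)\|\le(1+\tau)\|E\|$.

For the third line, use (9), (R2) and $\|I-\frac12H\|\le1+\|\Delta_2\|+\|\Delta_3\|$. The last bound follows from (6) and $H\succeq0$.

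By (10), the quantity $\eta^{-2/3}a_t+\eta^{-1/3}b_t+c_t$ grows by a factor of at most $1+O(\Lambda\eta^{1/3})$ per step. For large $C_0$ it at most doubles in $t_0$ steps. Hence $[J_t]_{2t+2}\lesssim\eta^{1/3}$ for all $t\le t_0$, and (R2) gives
$$\|Y_{t_0}-Y_0\|_{(2t_0+2)}\lesssim\eta^{1/3},\qquad\|w_t\|_{(2t+2)}\lesssim\sqrt N.\tag{11}$$
The moment in the first bound has order at least $\ell^2/4$.

*Step 5: the exact certificate.* Each $Y_t$ is symmetric and commutes with $\mathcal C$, so $w_t\perp\mathcal C_-x$. On $\mathcal E$, (7) shows that $I-\frac12H$ contracts $w_t$ by a factor $1-\gamma/4$. By (11) and Hölder, the complement of $\mathcal E$ contributes at most $N^{-10}$ in $L^2$.

By (E2) and Bessel's inequality, the last term of (8) has $L^2$ norm at most $\tau^2\|\mathbb Exw_t^\top\|_F\le\tau^2\|w_t\|_2$. Thus
$$\|w_{t+1}\|_2\le(1-\gamma/5)\|w_t\|_2+N^{-10},$$
and so $\|w_{t_0}\|_2\le N^{-5}$.

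With probability at least $1-N^{-2}$, the event $\mathcal E$ holds, $\|w_{t_0}\|\le1$, and $\|Y_{t_0}-Y_0\|\le\gamma/4$. In that case put $z=H^+w_{t_0}$, where $H^+$ is the pseudoinverse, and $Y=Y_{t_0}-\Phi(xz^\top)$. Then $Yx=0$, and
$$\|\Phi(xz^\top)\|_F^2\le\tau^2z^\top Hz\le2\tau^2/\gamma\le(\gamma/4)^2.$$
So $Y$ has at most $\dim\mathcal C$ eigenvalues below $\gamma/2$. It annihilates $\mathcal Cx$, which has exactly that dimension. Hence $Y\succeq0$ and $\ker Y=\mathcal Cx$.

Now let $Z$ be as in the statement. Then $\langle Y,Z\rangle=0$, so $Z=\sum_j(c_jx)(c_jx)^\top$ with $c_j\in\mathcal C$. Put $c=\sum_jc_j^\top c_j-I$. For every $A$ that commutes with $\mathcal C$,
$$\langle A,Z-xx^\top\rangle=x^\top Acx.$$
Taking $A=W_i$ gives $cx\in\ker H=\mathcal C_-x$. Since $c$ is symmetric, injectivity forces $c=0$. ∎

**Finding a first determined subgroup.** We turn to Theorem 1(b). Let $K$ be the least power of four that is at least $q^{C_1}$, where $C_1$ is large compared with $C_0$. Let $R$ be the least power of two that is at least $\max(r,K)$. For large $C$, the hypothesis gives
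$$\min(\rho(\Omega),\beta(\Omega))\ge K^4R.\tag{12}$$
In particular $R\le n$.

Let $g$ be standard Gaussian in $\mathbb R^N$. Call a subgroup $S\subseteq\mathsf P$ *determined* if every $Z\succeq0$ with $Z-gg^\top\perp\Omega$ also has $Z-gg^\top\perp S$. For a probability measure $\mu$ on $\mathsf P$, put $\hat\mu(Q)=\sum_P\mu(P)\chi(P,Q)$. Let $s=2q+1$.

**Lemma 2.** *Every subset of $\mathsf P$ has a subset, of at least half its size, on which each character is either constant or takes each sign with frequency at least $1/(2s)$.*

*Proof.* While some character violates this, delete the elements on which it takes its rarer sign. Each deletion lowers the dimension of the affine hull, so there are at most $s$ deletions. The remaining fraction is at least $(1-1/(2s))^s\ge1/2$. ∎

**Lemma 3.** *There is a subgroup $S$ with $|S|\ge K^3N$ that is determined with probability at least $1-N^{-2}$.*

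*Proof.* Extract $\Omega_1$ from $\Omega$ by Lemma 2. Suppose $\Omega_1,\dots,\Omega_j$ have been chosen and some character equals $-1$ on their whole union. Then extract $\Omega_{j+1}$ from the part of $\Omega$ in the kernel of that character. This enlarges the affine hull of the union, so the process stops with at most $s+1$ sets. By (12), each set has at least $n\beta(\Omega)/2\ge K^3N$ elements.

Let $S$ be the subgroup they generate, and let $\mu$ be the average of their uniform measures. For $Q\notin S^\perp$, the character $\chi(\cdot,Q)$ takes both signs on the union. Therefore $|\hat\mu(Q)|\le1-1/(s(s+1))\le1-\gamma$.

Take $B=I$ and $W_P=\sqrt{\mu(P)}\,P$. Then $\mathcal T(Q)=\hat\mu(Q)Q$, and the Gram matrix has norm $N\max\mu\le K^{-3}$. So the family is expanding over $\mathcal C_S$. The vector $g$ is regular by (G1). Lemma 1 and Proposition 1 finish the proof. ∎

**The ground truth on a face.** After a facial reduction, the ground truth becomes a random orthogonal element of an algebra. We check that it is still regular.

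Let $S_0\subseteq\mathsf P$ be a subgroup, and put $T=S_0^\perp$, $d=|T|$ and $\mathcal D=\mathrm{span}\,T$. Identify $\mathcal D$ with $\mathbb R^d$ by declaring the basis $\{Q/\sqrt d:Q\in T\}$ orthonormal. The group $T$ contains all real Paulis on the factor $\mathbb R^R$, on which $S_0$ acts trivially. So (1) gives
$$\big|\mathbb E_{Q\in T}\,s_Q\chi(P,Q)\big|\le1/R\quad\text{for every real Pauli }P.\tag{13}$$

**Lemma 4.** *Suppose $d\le N$. Let $u$ be Haar distributed on the identity component $\mathsf G$ of the group of orthogonal elements of $\mathcal D$. Then $u$ is regular.*

*Proof.* Conjugation by any real Pauli preserves the law of $u$, so distinct coordinates of $u$ are uncorrelated. For antisymmetric $Q\in T$, the group $\mathsf G$ contains $e^{\pi Q/2}=Q$ and $e^{\pi Q}=-I$. By (13), these $Q$ do not all lie in a subgroup of index two, so they generate $T$. Multiplication by them shows that all coordinates have the same variance. Since $u$ has squared length $d$, this variance is one.

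The algebra $\mathcal D$ is an orthogonal sum of full matrix algebras over $\mathbb R$, $\mathbb C$ or $\mathbb H$, of sizes $k\ge R$. So $\mathsf G$ is a product of groups $SO(k)$, $U(k)$ or $Sp(k)$. The unit variances force our squared norm on each block to be $\Theta(k)$ times the squared Frobenius norm. In the Frobenius metric these groups have Poincaré constant $O(1/k)$ [20, Chapter 5]. Hence the heat semigroup $\mathcal H_t$ of $\mathsf G$ has spectral gap at least an absolute constant.

Let $f$ be as in Definition 2, with $\mathbb Ef=0$. Put $v=\prod_{i=1}^j\exp(\sqrt{t/j}\,h_i)$, with independent standard Gaussians $h_i$ in $\mathcal D_-$. The exponential is 1-Lipschitz on antisymmetric matrices, so $(h_i)\mapsto uv$ is $\sqrt t$-Lipschitz. Also $uv$ is Haar distributed. Applying (G1) and (G2) conditionally on $u$ gives
$$\|f(uv)-\mathbb E_vf(uv)\|_p\le\tfrac\pi2\sqrt t\,\|Df(u)h\|_p.$$
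As $j\to\infty$, the law of $v$ tends to the heat kernel measure. Therefore
$$\|f\|_p\le\tfrac\pi2\sqrt t\,\|Df(u)h\|_p+\|\mathcal H_tf\|_p.$$

We transfer the spectral gap to the normed target using John's theorem, an idea related to [21]. The norm is within a factor $N$ of a Euclidean one. Interpolating between $L^2$ and $L^\infty$ then gives $\|\mathcal H_tf\|_p\le2Ne^{-ct/p}\|f\|_p$, with $c>0$ absolute. For $t=O(p_0\ell)$ this is at most $\frac12\|f\|_p$. So (2) holds with constant $O(\ell^4)$. ∎

**Enlarging a determined subgroup.** The next step uses strings that may form an exponentially small fraction of $\Omega$.

**Lemma 5.** *Let $S$ be a proper subgroup of $\mathsf P$ with $|S|\ge K^3N$. There is a subgroup $S'\supsetneq S$, not depending on $g$, such that*
$$\Pr(S\text{ is determined and }S'\text{ is not})\le2N^{-2}.$$

*Proof. Step 1: choosing the weights.* We have $|S^\perp|=2[\mathsf P:S]R^2\le N/K^3$. So (12) gives $|\Omega\setminus S|\ge\frac12K^4|S^\perp|$. Extract $\Omega'$ from $\Omega\setminus S$ by Lemma 2, and let $S'$ be generated by $S$ and $\Omega'$.

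Let $S_+$ be the set of symmetric elements of $S$. The averages in (1) are at most $N/|S|\le K^{-3}$ in absolute value. Hence $|S_+|\ge|S|/3$, and the uniform measure on $S_+$ has Fourier coefficients of absolute value at most $1/2$ outside $S^\perp$.

Let $\mu_0$ be the average of the uniform measures on $\Omega'$ and $S_+$. Then $|\hat\mu_0|\le3/4$ outside $S^\perp$, and $0\le\hat\mu_0\le1-1/(2s)$ on $S^\perp\setminus S'^\perp$. Also $\max\mu_0\le1/(K^3|S^\perp|)$.

Next we pass to a slightly smaller subgroup, to spread $\mu_0$ over many cosets. A uniformly random subgroup $S_0$ of index $K$ in $S$ contains a given non-identity element with probability at most $1/K$. So the sum of the squared $\mu_0$-masses of its cosets has mean at most $2/K$. Fix an $S_0$ that meets this bound, and define $T,d,\mathcal D$ as above. Then $d=K|S^\perp|\le N/K^2$ and $\mu_0(T)\le K^{-2}$.

Let $\mu$ be $\mu_0$ conditioned to avoid $T$. It is supported on symmetric elements of $\Omega\cup S$, and
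$$\max\mu\le\frac2{K^2d},\qquad\mu(PS_0)\le\frac3{\sqrt K}\ \text{ for all }P,\qquad|\hat\mu|\le1-2\gamma\ \text{ outside }S'^\perp.\tag{14}$$

*Step 2: restricting to a face.* Write $g=ug_0$, with $u$ as in Lemma 4 and $g_0$ an independent standard Gaussian. Let $x\in\mathbb R^d$ be the coordinate vector of $u$. Define $U:\mathcal D\to\mathbb R^N$ by $Uc=\sqrt{d/N}\,cg_0$, and put
$$B=U^\top U,\qquad V_P=\sqrt{N/d}\;U^\top PU,\qquad W_P=\sqrt{\mu(P)}\,V_P.$$
Let $\mathcal C$ be the algebra of left multiplications of $\mathcal D$ by elements of $\mathcal C_{S'}\subseteq\mathcal D$. It commutes with $V_P$ for every $P\in S'$, and in particular with $B$. The map $c\mapsto cx$ is injective on $\mathcal C$, because $u$ is invertible.

Suppose $S$ is determined, and let $Z\succeq0$ satisfy $Z-gg^\top\perp\Omega$. The projection onto $(\mathcal Dg)^\perp$ commutes with $\mathcal D$, so it lies in $\mathrm{span}\,S_0$. Its inner product with $Z$ is therefore zero. Thus the range of $Z$ lies in $\mathcal Dg$, which is the range of $U$. We can write
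$$Z-gg^\top=(N/d)\,U(Z'-xx^\top)U^\top\quad\text{with }Z'\succeq0.$$
The matrix $Z'-xx^\top$ is orthogonal to $B$ and to all $W_P$.

It remains to show that this family is expanding over $\mathcal C$, with probability at least $1-N^{-2}$ over $g_0$. Proposition 1, applied conditionally on $g_0$, then gives $Z'-xx^\top\perp V_P$ for all $P\in S'$. This says that $S'$ is determined.

*Step 3: the mean of the compressed family.* On $\mathcal D$, define the orthogonal maps
$$\mathsf L_Qc=Qc,\qquad\mathsf R_Qc=cQ^\top,\qquad\mathsf K_Pc=PcP^\top.$$
Put $\xi(A)=g_0^\top Ag_0/\sqrt N$. The $(Q',Q'')$ entry of $V_P$ is $d^{-1/2}\chi(P,Q')\,\xi(PQ'^\top Q'')$. Equivalently,
$$V_P=d^{-1/2}\sum_{Q\in T}\xi(PQ)\,\mathsf K_P\mathsf R_Q.\tag{15}$$
For symmetric $P\notin T$, the variables $\xi(PQ)$, $Q\in T$, are centered and uncorrelated, with variances $1+s_Q\chi(P,Q)$.

Let $Q_1$ range over $T$, and let $P_1$ range over the real Paulis modulo $S_0$. The $d^2$ operators $\mathsf L_{Q_1}\mathsf K_{P_1}$ form an orthogonal basis of $\mathbb R^{d\times d}$. Conjugation by $\mathsf K_P\mathsf R_Q$ multiplies such an operator by $\chi(P,Q_1)\chi(P_1,Q)$. So $\mathbb E\mathcal T$ is diagonal in this basis. By (13), its eigenvalues are within $1/R$ of
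$$\hat\mu(Q_1)\,\mathbf 1[P_1\in S_0].$$
This number equals one on the basis elements that span $\mathcal C$. On all the others its absolute value is at most $1-2\gamma$, by (14). In particular, $\|\mathbb E\sum_PW_P^2-I\|\le1/R\le1/K$.

*Step 4: fluctuations.* Let $\mathcal Q$ be a set of at most $N$ symmetric real Paulis, distinct modulo sign, and let $\xi=(\xi(A))_{A\in\mathcal Q}$. The Jacobian of $\xi$ has rows $2(Ag_0)^\top/\sqrt N$. By (G3), its spectral norm is $\lesssim1$ in $L^{4p_0}$. So (G1), (G2) and Hölder give, for polynomial $f$ and $p\le2p_0$,
$$\|f(\xi)-\mathbb Ef\|_p\lesssim\|Df(\xi)h\|_{2p}.\tag{16}$$
With (15) and (G3), this yields $\|V_P\|_{2p_0}\lesssim1$ on the support of $\mu$. Taking $P=I$, it also yields $\|B-I\|_{p_0}\lesssim\sqrt{d/N}\le1/K$.

The whole family may involve more than $N$ variables $\xi(PQ)$, so we treat a few strings at a time. Let $k=\sqrt K$, and suppose $P_1,\dots,P_k$ in the support of $\mu$ lie in distinct cosets of $T$. They involve at most $kd\le N$ distinct variables. Apply (16) to $f=\frac1k\sum_iV_{P_i}\otimes V_{P_i}$.

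In $Df(\xi)h$, one factor of each summand is replaced by a version of (15) with independent Gaussian coefficients. Conditionally on $g_0$, (G3) bounds the result by $\lesssim k^{-1}(\sum_i\|V_{P_i}\|^2)^{1/2}$. Hence $\|f-\mathbb Ef\|_{p_0}\lesssim k^{-1/2}$.

Now draw $P_1,\dots,P_k$ independently from $\mu$. By (14), two of them share a coset of $T$ with probability at most $2/K$. In that case we use the bound $\|f-\mathbb Ef\|_{p_0}\lesssim1$. The average of $f$ over the draw is $\sum_PW_P\otimes W_P$, which is the matrix of $\mathcal T$. Minkowski's inequality, and the same argument with $V_{P_i}^2$, give
$$\|\mathcal T-\mathbb E\mathcal T\|_{p_0}\lesssim K^{-1/4},\qquad\Big\|\sum_PW_P^2-\mathbb E\sum_PW_P^2\Big\|_{p_0}\lesssim K^{-1/4}.\tag{17}$$
Here $\mathcal T$ is normed as an operator on the Frobenius space.

Finally, (15) gives
$$\langle V_P,V_{P'}\rangle=\mathbf 1[PP'\in S_0]\sum_{Q\in T}\xi(PQ)\xi(P'Q).$$
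So the Gram matrix of the $W_P$ is block diagonal over the cosets of $S_0$. Each block is $\Xi\Xi^\top$, where $\Xi_{P,Q}=\sqrt{\mu(P)}\,\xi(PQ)$ is a centered quadratic function of $g_0$.

Let $\theta$ be the $\mu$-mass of the coset. By orthogonality of the real Paulis, the flattenings of $\Xi$ that isolate $P$ or $Q$ have squared norms at most $d\max\mu$ and $\theta$. The other two flattenings have blocks of norm $\sqrt{\mu(P)/N}$, so their squared norms are at most $\theta d/N$. By (G1), (G4) and (14), $\|\Xi\|_{p_0}\lesssim K^{-1/4}$.

Apply Markov's inequality to these bounds, with a union bound over the at most $d$ cosets. For large $C_1$, and together with Step 3, this gives (E1)–(E3) with probability at least $1-N^{-2}$. ∎

**Completing the proof of Theorem 1.** Start from Lemma 3 and apply Lemma 5 at most $2q+1$ times. The resulting chain of subgroups is deterministic and ends at $\mathsf P$. So $\mathsf P$ is determined with probability at least $1-(4q+3)N^{-2}\ge1-1/n$.

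Suppose it is, and let $X\in\mathcal F(GG^*)$. Write $X=\sum_jG_jG_j^*$ with $G_j\in\mathbb C^{n\times R}$, and put $Z=\sum_jg_jg_j^\top$. Then $Z-gg^\top$ is orthogonal to $\Omega$, and hence to all strings. So $X=GG^*$.

Next let $X^\star\succeq0$ have range inside that of $G$, and let $X\in\mathcal F(X^\star)$. For small $\epsilon>0$, the matrix $GG^*+\epsilon(X-X^\star)$ lies in $\mathcal F(GG^*)$. So $X=X^\star$. The first $r$ columns of $G$ span a uniformly random subspace, which proves (b).

For (c), let $S$ have index two. A string outside $S$ has a one-qubit letter outside $S$, and deleting that letter gives a string in $S$. For hereditary $\Omega$, this defines a map from $\Omega\setminus S$ to $\Omega\cap S$ that is at most $3q$-to-one. The trivial subgroup shows that $|\Omega|\ge n\rho(\Omega)$ when $\rho(\Omega)\ge1$. Hence $\beta(\Omega)\ge\rho(\Omega)/(3q+1)$, and (c) follows from (b) after increasing $C$. ∎

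## 4 Examples

We first evaluate the criterion for marginals, and then show why some structure is needed. Both parts are analytical.

### 4.1 Which marginals determine a typical state

Fix any family of subsets of the qubits. Knowing the marginals on these subsets is the same as measuring the set $\Omega$ of strings supported inside one of them. Let $m_j$ be the number of strings in $\Omega$ that act on qubit $j$, and order the qubits so that $m_1\le\dots\le m_q$.

**Corollary 1.** *There is an absolute constant $C'$ such that the following hold for $1\le r\le n/4$.*

*(i) If $m_k\ge q^{C'}\min(nr,4^kr^2)$ for every $k$, then the conclusion of Theorem 1(b) holds.*

*(ii) If $m_k<\frac1{2q}\min(nr,4^kr^2)$ for some $k$, then the conclusion of Theorem 1(a) holds.*

*Proof.* (i) Let $S$ be a proper subgroup. Let $k\ge1$ be the number of qubits that have a letter outside $S$. Then $[\mathsf P:S]\le2\cdot4^k$.

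Take such a qubit $j$ and such a letter. Exactly $m_j/3$ strings of $\Omega$ carry this letter at $j$. Pair each of them with the string obtained by deleting the letter. The pairs are disjoint, and each meets $\Omega\setminus S$. Choosing the largest such $j$ gives $|\Omega\setminus S|\ge m_k/3$. Hence $\rho(\Omega)\ge r\sqrt{q^{C'}/6}$, and Theorem 1(c) applies.

(ii) Let $S$ be generated by $iI$ and the strings that act trivially on the first $k$ qubits. Its index is $4^k$, and $|\Omega\setminus S|\le qm_k$.

Multiplication by $i$ exchanges symmetric and antisymmetric elements, both in $S$ and in $\mathcal C_S$. So in the proof of Theorem 1(a), the two lower bounds on $2nr-r^2-e$ become $(4^k-1)r^2$ and $nr-r^2$, for every $r\ge1$. Both exceed $|\Omega\setminus S|$. ∎

When all degrees are equal, the criterion only compares $|\Omega|$ with $nr$, as in the parameter count of [8]. Unequal degrees allow much more uneven designs.

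For example, let $t$ be a sufficiently large multiple of $\log q$. Take one marginal on the first $\lceil q/2\rceil+t$ qubits. For each $k\le q/2$, add one marginal on any $k+t$ qubits that include the $k$-th qubit from the end. By (i), these marginals determine a typical pure state.

If the last qubit belongs only to its own marginal, then just a $\mathrm{poly}(q)/n$ fraction of the measured strings act on it. Moreover, the two states $|0\cdots0\rangle\pm|1\cdots1\rangle$ give identical data. So no change of variables of the kind used in [1] can produce an RIP, and "typical" cannot be replaced by "every".

### 4.2 Beyond hereditary sets

Let $n\ge8$, and let $\Omega$ consist of $I$ and the $n^2/2$ strings that anticommute with $\mathsf Z_1$. For a nontrivial character $\psi$ of $\mathsf P$, the number of these strings with $\psi=-1$ is
$$\tfrac18\sum_{P\in\mathsf P}(1+s_P)(1-\chi(P,\mathsf Z_1))(1-\psi(P))\ \ge\ \tfrac{n^2}4\big(1-\tfrac4n\big),$$
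by (1). So $\rho(\Omega)\ge n/8$.

For a vector $x=(x_+,x_-)$, however, the data consist only of $x_+x_-^*$ and the trace. Suppose $\|x_+\|$ and $\|x_-\|$ are positive and distinct. Rescaling the two halves to equal length, with their outer product fixed, lowers the trace. Adding a multiple of $I$ then gives a positive definite feasible matrix. Hence $\beta(\Omega)$ cannot simply be dropped from Theorem 1(b).

Now keep the trace measurement, and perturb the other $n^2/2$ Hermitian measurement matrices slightly and generically. Strict feasibility is stable under small perturbations of a surjective map, so positivity still fails for 99% of pure states. The perturbed map is nevertheless injective on Hermitian matrices of rank at most $n/8$, because their differences lie in a cone of dimension below $n^2/2$. For general sensing maps, then, the two constraints can be a factor of order $n$ apart.

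## 5 Conclusion

For every hereditary set of Pauli measurements, positivity and the rank constraint identify typical matrices up to the same rank, within polylogarithmic factors. Counting measurements outside subgroups gives that rank. Below it, all methods that return an exact PSD fit return the same matrix. Above it, restricting the rank does not restore uniqueness.

We have not optimized the exponent $C$, and we do not know whether a constant factor suffices. For non-hereditary sets with $\beta(\Omega)$ much smaller than $\rho(\Omega)$, our two bounds do not match, and the threshold there remains open.
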